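# The stable set polytope between n/4 and n/3 iterations of the Lovász–Schrijver semidefinite operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipták and Tunçel proved that $\lfloor n/3\rfloor$ iterations of the operator $N_+$ produce the stable set polytope of every graph on $n$ vertices, and Au and Tunçel showed that this number cannot be lowered. We strengthen the theorem by bounding the error of the earlier iterations. For $3k+2\le n\le 4k+3$, every point of the $k$th relaxation is within $\ell_1$-distance $3(n-3k-2)/(4k+4-n)$ of the stable set polytope, and the integrality ratio is at most $1+5/(4k+4-n)$ for all nonnegative weights. Hence $\lceil n/4+5/(4\varepsilon)\rceil$ iterations give a $(1+\varepsilon)$-approximation, and after $\lceil 4n/13\rceil$ iterations the stability number is obtained by rounding down. Finally, for $k=\lfloor\gamma n\rfloor$ with fixed $1/4<\gamma<1/3$, we show that both error bounds are optimal up to factors depending only on $\gamma$.

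**Key words.** Stable set problem – Lift-and-project – Semidefinite programming – Integrality gap

## 1. Introduction

Our subject is the speed at which the semidefinite procedure $N_+$ of Lovász and Schrijver [7] approaches the stable set polytope of a graph on $n$ vertices. Lipták and Tunçel [6] proved that it arrives after at most $\lfloor n/3\rfloor$ iterations. Au and Tunçel [1] proved that this is sharp, so the bound on the exact rank is final. We show that after slightly more than $n/4$ iterations only a small error remains, whatever the graph.

Section 2 defines the procedure and two measures of its error, recalls what is known about them, and collects some elementary tools.

Section 3 deals with vertices of degree two, which are responsible for the constant $1/3$. We develop an exchange argument that charges such vertices to the vertices at distance two from them.

In Section 4 we prove the main result: for $3k+2\le n\le 4k+3$, the $k$th relaxation lies within $\ell_1$-distance $3(n-3k-2)/(4k+4-n)$ of the stable set polytope. At $n=3k+2$ this is the theorem of Lipták and Tunçel.

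Section 5 gives the bound $1+5/(4k+4-n)$ on the integrality ratio for $n\le 4k+3$, and a further bound on the distance in terms of the maximum degree.

In Section 6 we prove lower bounds for a family of stretched cliques. For $k=\lfloor\gamma n\rfloor$ with fixed $1/4<\gamma<1/3$, they show that the worst distance is $\Theta(1)$ and the worst ratio is $1+\Theta(1/n)$.

## 2. Notation and basic facts

Let $G=(V,E)$ be a simple graph on $n$ vertices. We write $\Gamma(v)$ for the set of neighbours of $v$, and $\Gamma[X]$ for the set $X$ together with all its neighbours. The *destruction* of $v$ gives the graph $G\ominus v:=G-\Gamma[\{v\}]$. The unit vectors are $e_i$, the all-ones vector is $\bar e$, and $a(X):=\sum_{i\in X}a_i$. A weight vector keeps its name when it is restricted to a subgraph.

The polytope $STAB(G)$ is the convex hull of the incidence vectors $\chi^S$ of the stable sets, and
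$$FRAC(G):=\{x\in[0,1]^V:\ x_i+x_j\le1\text{ for all }\{i,j\}\in E\}.$$
For $a\ge0$ let $\alpha(G,a)$ be the maximum weight of a stable set, and let $\alpha(G):=\alpha(G,\bar e)$.

For a convex set $P\subseteq[0,1]^V$ put $\operatorname{cone}(P):=\{\lambda\binom1x:\lambda\ge0,\ x\in P\}$, the new coordinate having index $0$. A point $x$ belongs to $N_+(P)$ if there is a symmetric positive semidefinite matrix $Y$ with
$$Ye_0=\operatorname{diag}(Y)=\tbinom1x,\qquad Ye_i,\ Y(e_0-e_i)\in\operatorname{cone}(P)\quad(i\in V).$$
Applying $N_+$ to $FRAC(G)$ $k$ times gives $N_+^k(G)$. These sets are compact, convex and nested, they contain $STAB(G)$, and for $k\ge1$ they satisfy $x(T)\le1$ for every clique $T$ (see [7]).

**Theorem 1** (Theorem 39 of Lipták and Tunçel [6]). *If $n\le3k+2$, then $N_+^k(G)=STAB(G)$.*

We measure the error after $k$ iterations by
$$d_k(G):=\max\{a^Tx-\alpha(G,a):\ x\in N_+^k(G),\ a\in[0,1]^V\},$$
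$$\rho_k(G):=\max\{a^Tx:\ x\in N_+^k(G),\ a\ge0,\ \alpha(G,a)=1\}.$$
For the graph without vertices we put $d_k=0$ and $\rho_k=1$. Since $STAB(G)$ is lower-comprehensive, linear programming duality shows that $d_k(G)$ is the largest $\ell_1$-distance from a point of $N_+^k(G)$ to $STAB(G)$. Likewise $\rho_k(G)$ is the least $\rho\ge 1$ with $N_+^k(G)\subseteq\rho\,STAB(G)$.

Au and Tunçel [1] constructed, for every $k$, graphs with $n=3k+3$ and $d_k(G)>0$. They also used integrality ratios in a computational study of small graphs [2]. For $n\ge3k+2$, applying Theorem 1 to the induced subgraphs on $3k+2$ vertices gives
$$d_k(G)\le n-3k-2,\qquad \rho_k(G)\le\frac n{3k+2}.$$
When $k/n$ is a constant between $1/4$ and $1/3$, these estimates allow a distance of order $n$ and a ratio bounded away from $1$. We know of no earlier bounds of smaller order that hold for all graphs in this range.

The next lemma is standard (compare Corollary 2 of [6]).

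**Lemma 2.** *The restriction of a point of $N_+^k(G)$ to an induced subgraph $H$ lies in $N_+^k(H)$. A point of $N_+^k(G\ominus v)$, extended by $1$ on $v$ and by $0$ on $\Gamma(v)$, lies in $N_+^k(G)$.*

*Proof.* Both claims are clear for $k=0$ and follow by induction on $k$. For the first, take a principal submatrix of $Y$. For the second, give $v$ a copy of row and column $0$, and give its neighbours zero rows and columns. □

Whenever a point $x$ and weights $a\ge0$ are given, we write
$$m_i:=a_ix_i,\qquad M:=a^Tx=m(V).$$
Positive semidefiniteness enters our inductive steps through the following averaged form of the destruction lemma of Lovász and Schrijver [7]. Chlamtáč, Friggstad and Georgiou [4] used this kind of conditioning for the knapsack problem.

**Lemma 3.** *Let $k\ge1$, $x\in N_+^k(G)$ and $a\ge0$. There are points $x^{(i)}\in N_+^{k-1}(G\ominus i)$ such that*
$$M^2\le\sum_{i\in V}m_i\,(a_i+a^Tx^{(i)}).\tag{1}$$
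*In particular, if $a\le\bar e$, then*
$$M\,(M-\alpha(G,a))\le\sum_{i\in V}m_i\,d_{k-1}(G\ominus i).\tag{2}$$

*Proof.* Let $Y$ be a matrix certifying $x$. Its quadratic form is nonnegative at $\binom{-M}{a}$, so $M^2\le\sum_{i,j\in V}a_ia_jY_{ij}$. If $x_i=0$, then $Ye_i=0$ and we take $x^{(i)}=0$. Otherwise $Ye_i=x_i\binom1y$, where $y\in N_+^{k-1}(G)$ and $y_i=1$. Then $y$ vanishes on $\Gamma(i)$, and we let $x^{(i)}$ be its restriction to $G\ominus i$. This proves (1). Inequality (2) follows because $a_i+\alpha(G\ominus i,a)\le\alpha(G,a)$. □

We say that $G$ *reduces* to $H$ if $H$ arises from $G$ by repeatedly deleting vertices of degree at most one.

**Lemma 4.** *If $G$ reduces to $H$, then $d_k(G)\le d_k(H)$ and $\rho_k(G)\le\rho_k(H)$.*

*Proof.* We may assume $H=G-v$. Let $x\in N_+^k(G)$, and suppose that $0\le y\le x$ and that the restriction of $y$ lies in $STAB(H)$. Write this restriction as the mean of a random stable set. That set avoids $\Gamma(v)$ with probability $1-y(\Gamma(v))\ge y_v$, so $v$ can be added to it with total probability $y_v$. Thus $y\in STAB(G)$.

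For the ratio, apply this to $y=x/\rho_k(H)$. For the distance, put $y_v=x_v$, and on $H$ let $y$ be the coordinatewise minimum of $x$ and an $\ell_1$-nearest point of $STAB(H)$. □

Call $a$ *irreducible* if all its entries are positive and no clique meets every stable set of maximum weight. The next proof is a weight reduction of the local-ratio type [3].

**Lemma 5.** *Let $k\ge1$ and $V\neq\emptyset$. If $d_k(G)>d_k(G-v)$ for all $v$, then the maximum defining $d_k(G)$ is attained with an irreducible $a$. Similarly for $\rho_k$.*

*Proof.* Among the optimal pairs $(x,a)$ choose one with $a(V)$ minimum. By Lemma 2 and the hypothesis, no entry of $a$ is zero. Suppose that a clique $T$ meets every stable set of maximum weight, and replace $a$ by $a-\varepsilon\chi^T$ for a small $\varepsilon>0$. Then $\alpha(G,a)$ drops by exactly $\varepsilon$, while $M$ drops by at most $\varepsilon$. For $d_k$ this contradicts the choice of $a$. For $\rho_k$ we have $M>1$, so $(M-\varepsilon)/(1-\varepsilon)>M$, which contradicts optimality. □

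## 3. Vertices of degree two

Theorem 1 rests on the fact that, in a minimal example, destroying a vertex removes at least three vertices. We aim to remove four on average, with respect to the weights $m_i$ in Lemma 3. The gain comes from vertices of degree two that lose a neighbour and then disappear by Lemma 4. Counting such secondary deletions is familiar from branching algorithms (see [5]).

Throughout this section $x\in FRAC(G)$ and $a$ is irreducible.

**Lemma 6.** *Every vertex has degree at least two. If $\Gamma(v)=\{u,u'\}$, then $u$ and $u'$ are nonadjacent and $a_u,a_{u'}\ge a_v$.*

*Proof.* Every stable set of maximum weight meets $\Gamma[\{v\}]$, so this set is not a clique. If $a_u<a_v$, then any stable set missing $\{v,u'\}$ is improved by adding $v$ and dropping $u$ if it is present. The clique $\{v,u'\}$ would then meet every stable set of maximum weight. □

Let $T_i$ be the set of vertices of degree two at distance exactly two from $i$, and put
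$$t_i:=\deg(i)-2+|T_i|\ge0.$$
The vertices of $T_i$ have degree at most one in $G\ominus i$. Hence
$$G\ominus i\ \text{ reduces to a graph on }\ n-3-t_i\ \text{ vertices.}\tag{3}$$

Let $L:=\{i:t_i=0\}$. The vertices of $L$ have degree two, and no vertex of degree two is at distance two from any of them. We call the vertex sets of the components of $G[L]$ *cells*.

By Lemma 6, the ends of a path on three vertices in $G[L]$ would be at distance two. So a cell is a single vertex or an edge, and in the latter case its two vertices have equal weight. For every cell $Q$ fix $v_Q\in Q$, and put $I_Q:=\Gamma(v_Q)$. This is a stable set, and
$$m(Q)\le a_{v_Q}\le\tfrac12\,a(I_Q).\tag{4}$$
Let $S(Q)$ be the set of vertices at distance exactly two from some vertex of $Q$. Let $j_i$ be the number of cells $Q$ with $i\in S(Q)$. Note that $j_i=0$ for $i\in L$.

**Lemma 7.** *The following hold.*

(a) *The sets $\Gamma[Q]$ are pairwise disjoint, so there are at most $n/3$ cells.*

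(b) *For $i\notin L$ we have $j_i\le\deg(i)$ and $t_i\ge j_i+1$. Moreover, for every $z>0$,*
$$\frac{t_i-1}{z+t_i-1}\ge\min\Big\{\frac{j_i}{z+3},\ \frac12\Big\}.$$

(c) *Every cell satisfies $m(\Gamma[I_Q]\setminus S(Q))\le a(I_Q)-m(Q)$.*

*Proof.* (a) Vertices of different cells are at distance at least three, and $|\Gamma[Q]|\ge3$.

(b) The claims are trivial if $j:=j_i$ is zero, so let $j\ge1$. Then $i$ is at distance two from a vertex of $L$, so $\deg(i)\ge3$. It has a neighbour in $\Gamma[Q]$ whenever $i\in S(Q)$, so $\deg(i)\ge j$ by (a). Also $|T_i|\ge j$. Thus $s:=t_i-1\ge\max\{j,\,2j-3\}$.

If $j\le3$, then $s/(z+s)\ge j/(z+j)\ge j/(z+3)$. If $j>(z+3)/2$, then $s>z$ and $s/(z+s)>1/2$. In the remaining case $s/(z+s)\ge j/(z+3)$ follows from $s\ge 2j-3$ and
$$(2j-3)(z+3)-j(z+2j-3)=(j-3)(z+3-2j)\ge0.$$

(c) Write $v=v_Q$ and $I_Q=\{u,u'\}$. Then $\Gamma[I_Q]\setminus S(Q)\subseteq\{v,u,u'\}$. If $Q=\{v\}$, the edge inequalities and (4) give
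$$m(\{v,u,u'\})\le a_vx_v+a(I_Q)(1-x_v)\le a(I_Q)-a_vx_v.$$
If $Q=\{v,u\}$, then $u'\in S(Q)$, and $m(Q)\le a(I_Q)-m(Q)$ by (4). □

The next lemma discards a set $U$ and commits to the pairs $I_Q$ for several cells at once. This uses no iteration of $N_+$. For $U\subseteq V$ put
$$\delta_U(Q):=m(Q)-m(S(Q)\setminus U).$$

**Lemma 8.** *Let $U\subseteq V$, let $\mathcal J$ be a set of cells, and let $Q_0\in\mathcal J$. There are a family $\mathcal J'$ with $Q_0\in\mathcal J'\subseteq\mathcal J$, a stable set $I$ and a set $W\subseteq V$ such that*

(a) $m(W)-a(I)\le m(U)-\sum_{Q\in\mathcal J'}\delta_U(Q)$;

(b) $\sum_{Q\in\mathcal J'}m(Q)\le a(I)/2$ *and* $\alpha(G-W,a)\le\alpha(G,a)-a(I)$;

(c) *$G-W$ reduces to a graph on at most $n-2|\mathcal J|$ vertices.*

*Proof.* Let $\mathcal J'\subseteq\mathcal J$ be maximal subject to containing $Q_0$ and to $I:=\bigcup_{Q\in\mathcal J'}I_Q$ being stable. This union is disjoint by Lemma 7(a). Put $W:=U\cup\Gamma[I]$. Then
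$$m(W)\le m(U)+\sum_{Q\in\mathcal J'}\big(m(\Gamma[I_Q]\setminus S(Q))+m(S(Q)\setminus U)\big),$$
and Lemma 7(c) gives (a). Part (b) follows from (4) and from $W\supseteq\Gamma[I]$.

By maximality, for each $Q\in\mathcal J$ some vertex of $I_Q$ lies in $\Gamma[I]$. So $v_Q$ either lies in $W$ or has degree at most one in $G-W$. Deleting $W$ and then the remaining $v_Q$, $Q\in\mathcal J$, removes at least two vertices from each of $|\mathcal J|$ disjoint sets $\Gamma[Q]$. This proves (c). □

## 4. The distance from the stable set polytope

We can now prove the main result. It extends Theorem 1, which serves as the base of the induction.

**Theorem 9.** *Let $k\ge0$, and let $G$ be a graph on $n\le4k+3$ vertices. Then*
$$d_k(G)\le\Phi(n,k):=\frac{3\max\{0,\ n-3k-2\}}{4k+4-n}.$$

*Proof.* Take a counterexample $(G,k)$ with $n$ minimum, and put
$$w:=n-3k-2,\qquad z:=4k+4-n,\qquad\varphi:=\Phi(n,k).$$
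By Theorem 1 we have $w\ge1$, so $\varphi=3w/z$. If $k=0$, then $n=3$ and $\varphi=3$, and the bound is trivial. So $k\ge1$. For real $s\ge0$ define
$$f(s):=\varphi-\Phi(n-s,k)=\varphi\,\min\Big\{1,\ \frac{w+z}{w}\cdot\frac{s}{z+s}\Big\}.\tag{5}$$
This function is concave and nondecreasing, and it equals $\varphi$ for $s\ge w$.

By minimality and Lemma 5, there are $x\in N_+^k(G)$ and an irreducible $a\le\bar e$ with $M-\alpha(G,a)>\varphi$. We use the notation of Section 3.

First we show that $z$ is not too small. For every vertex $i$, minimality gives $M-m_i\le\alpha(G,a)+\Phi(n-1,k)$. Hence
$$m_i>f(1)=\frac{3(w+z)}{z(z+1)}.$$
The graph has an edge, and one of its ends satisfies $m_i\le1/2$. It follows that
$$z(z-5)>6w.\tag{6}$$
In particular $z\ge7$. Also $z(z-1)\ge4w$, which is equivalent to
$$\frac{w+z}{w}\ge\frac{z+3}{z-1}.\tag{7}$$

Next we use one iteration of $N_+$. Put $g_i:=1-\Phi(n-3-t_i,k-1)/\varphi$. By (2), (3), Lemma 4 and minimality,
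$$\sum_{i\in V}m_ig_i<0.\tag{8}$$
For $i\in L$ we have $g_i=-1/(z-1)$. For $i\notin L$,
$$\Phi(n-3-t_i,k-1)=\frac{3\max\{0,w-t_i\}}{z+t_i-1}\le\Phi(n-(t_i-1),k),$$
so $g_i\ge f(t_i-1)/\varphi$. Let
$$U:=\Big\{i:\ j_i>\frac{z+3}{2}\Big\},\qquad g:=\min\Big\{1,\ \frac{w+z}{2w}\Big\}.$$
By (5) and Lemma 7(b), $g_i\ge g$ for $i\in U$. For $i\notin L\cup U$ we also use (7) and $(z+3)/2\le z-1$, and get $g_i\ge j_i/(z-1)$. Since $\sum_{i\notin U}m_ij_i=\sum_Qm(S(Q)\setminus U)$, inequality (8) yields
$$g\,m(U)<\frac1{z-1}\sum_Q\delta_U(Q).$$
So the set $\mathcal J$ of cells with $\delta_U(Q)>0$ is nonempty. Let $Q_0$ maximize $\delta_U$, and put $\delta:=\delta_U(Q_0)$. Then $0<\delta\le1$ by (4), and
$$g\,m(U)<\frac{\delta\,|\mathcal J|}{z-1}.\tag{9}$$

Now we bound $m(U)$ from below. Take $I$ and $W$ from Lemma 8. By Lemmas 2 and 4 and minimality,
$$M-m(W)\le\alpha(G,a)-a(I)+\Phi(n-2|\mathcal J|,k).$$
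Since $m(W)-a(I)\le m(U)-\delta$, this gives
$$m(U)>\delta+f(2|\mathcal J|)\ge\delta\,\big(1+f(2|\mathcal J|)\big).$$
As $|\mathcal J|\le n/3$, we contradict (9) once we prove
$$g\,(1+f(2y))\ge\frac y{z-1}\qquad\text{for }0\le y\le n/3.\tag{10}$$

The left side of (10) is concave in $y$, and (10) holds at $y=0$. So it suffices to consider $y=n/3$. We have $n=3z+4w-4$. Thus $2y\ge w$, the left side equals $g(1+3w/z)$, and the right side is at most
$$1+\frac{4w}{3(z-1)}.$$
If $w\le z$, then $g=1$, and (10) follows from $3/z\ge4/(3(z-1))$. If $w>z$, then $z\ge12$ by (6), and
$$g\Big(1+\frac{3w}z\Big)\ge\frac{w+z}{2w}\cdot\frac{3w}z=\frac32+\frac{3w}{2z}\ge1+\frac{4w}{3(z-1)}.$$
This proves (10) and the theorem. □

Since $\Phi(n,k)<1$ when $4n\le13k$, a single rounding brings the number of iterations needed for the stability number below $n/3$ for large $n$.

**Corollary 10.** *For every graph $G$ on $n$ vertices and every $k\ge4n/13$,*
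$$\alpha(G)=\big\lfloor\max\{\bar e^Tx:\ x\in N_+^k(G)\}\big\rfloor.$$

## 5. On the integrality ratio and on sparse graphs

Theorem 9 measures the error against the largest weight. If a few vertices are very heavy, this says little about the relative error. We handle this case by using the factor $1-a_i$ that is gained when a vertex of weight $a_i$ is destroyed.

**Theorem 11.** *Let $k\ge0$, and let $G$ be a graph on $n\le4k+3$ vertices. Then*
$$N_+^k(G)\subseteq\Big(1+\frac5{4k+4-n}\Big)STAB(G).$$
*In particular, $\rho_k(G)\le1+\varepsilon$ whenever $\varepsilon>0$ and $k\ge n/4+5/(4\varepsilon)$.*

*Proof.* Take a counterexample $(G,k)$ with $n$ minimum, and put $z:=4k+4-n$. The set $V$ splits into two parts with at most $2k+2$ vertices each, so $\rho_k(G)\le2$ by Theorem 1. Hence $z\ge6$. Theorem 1 also gives $n\ge3k+3$, so $k\ge z-1\ge5$. By Lemma 5 there are $x\in N_+^k(G)$ and an irreducible $a$ with $\alpha(G,a)=1$ and $M>1+5/z$.

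By (3), Lemma 4 and minimality, the points in (1) satisfy
$$a^Tx^{(i)}\le\Big(1+\frac5{z+t_i-1}\Big)(1-a_i).$$
Substituting this in (1) and using $M-1>5/z$, we obtain
$$\sum_{i\in V}m_ig_i<0,\qquad\text{where }\ g_i:=\frac{t_i-1+za_i}{z+t_i-1}.$$

Let $U:=\{i:j_i>(z+3)/2\}$. By Lemma 7(b), $g_i\ge1/2$ on $U$, and $g_i\ge j_i/(z+3)$ outside $L\cup U$. On a cell $Q$ we have $g_i\ge-1/(z-1)$, and even $g_i\ge0$ if $a_{v_Q}\ge1/z$. Let $\mathcal J$ consist of the cells with
$$a_{v_Q}<\frac1z\qquad\text{and}\qquad\frac{m(S(Q)\setminus U)}{z+3}<\frac{m(Q)}{z-1}.$$
Then $\frac12m(U)<\frac1{z-1}\sum_{Q\in\mathcal J}m(Q)$, and in particular $\mathcal J\ne\emptyset$. The vertices $v_Q$ form a stable set, so their total weight is at most $1$. By (4) we conclude that
$$m(U)<\frac{2\beta}{z-1},\qquad\text{where }\ \beta:=\min\Big\{1,\frac{|\mathcal J|}z\Big\}.\tag{11}$$

Apply Lemma 8 with any $Q_0\in\mathcal J$, and put $A:=a(I)\le1$. Every $Q\in\mathcal J$ satisfies $-\delta_U(Q)<4m(Q)/(z-1)$. Hence
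$$m(W)\le m(U)+A+\frac{2A}{z-1}.$$
By Lemmas 2 and 4 and minimality,
$$M-m(W)\le\Big(1+\frac5{z+2|\mathcal J|}\Big)(1-A).$$
Adding these inequalities and using $M>1+5/z$ gives
$$m(U)>\frac5z-\max\Big\{\frac2{z-1},\ \frac5{z+2|\mathcal J|}\Big\}.$$
Since $z\ge6$, we have
$$\frac5z-\frac2{z-1}\ge\frac2{z-1}\qquad\text{and}\qquad\frac5z-\frac5{z+2|\mathcal J|}=\frac5z\cdot\frac{2|\mathcal J|}{z+2|\mathcal J|}\ge\frac{10\beta}{3z}\ge\frac{2\beta}{z-1}.$$
This contradicts (11). □

When the degrees are bounded, the distance decreases exponentially.

**Theorem 12.** *Let $0<\sigma<1$ and $k\ge0$. Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and suppose that $y:=(3+\sigma)k+2-n\ge-1$. Then*
$$d_k(G)\le\frac3{1-\sigma}\exp\Big(-\frac{2(1-\sigma)\,y}{\Delta+1}\Big).$$

*Proof.* Fix $\sigma$ and $\Delta$, and put $\lambda:=2(1-\sigma)/(\Delta+1)$. Take a counterexample $(G,k)$ with $n$ minimum, and let $B$ be the claimed bound. Since $y\ge-1$, Theorem 9 gives
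$$d_k(G)\le\frac{3(\sigma k+1)}{(1-\sigma)k+1}\le\frac3{1-\sigma}.$$
So $y>0$. Theorem 1 gives $n\ge3k+3$, and hence $k\ge1$. Choose $x$ and $a$ by Lemma 5.

For any cell $Q$, Lemma 8 with $U=\emptyset$ and $\mathcal J=\{Q\}$ gives, by minimality, $d_k(G)\le-\delta_\emptyset(Q)+B$. Thus $m(S(Q))\ge m(Q)$. Put $\tau_i:=\min\{t_i,\Delta+1\}$. By Lemma 7(b), $\tau_i\ge j_i+1$ for $i\notin L$, and therefore
$$\sum_{i\in V}m_i\tau_i\ge m(V\setminus L)+\sum_Qm(S(Q))\ge M.$$

For $0\le u\le2(1-\sigma)$ we have $\exp(-u)\le1-u+u^2/2\le1-\sigma u$. Passing from $(n,k)$ to $(n-3-t_i,k-1)$ replaces $y$ by $y-\sigma+t_i\ge-1$. So (2), (3), Lemma 4 and minimality give
$$d_k(G)\le B\exp(\lambda\sigma)\sum_{i\in V}\frac{m_i}M\exp(-\lambda\tau_i)\le B\exp(\lambda\sigma)(1-\lambda\sigma)\le B,$$
a contradiction. □

*Remark 1.* Let $0<\varepsilon\le1/4$ and $k\ge(1/4+\varepsilon)n$. With $\sigma=1-2\varepsilon$ we have $y\ge3\varepsilon n$, so
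$$d_k(G)\le\frac3{2\varepsilon}\exp\Big(-\frac{12\varepsilon^2n}{\Delta+1}\Big).$$
For graphs of maximum degree $o(n)$, the conclusion of Corollary 10 therefore holds after $(1/4+o(1))n$ iterations.

## 6. On the gaps of some stretched cliques

For $p\ge3$ let $B_p$ be the graph with vertices $i_0,i_1,i_2$ for $1\le i\le p$, and with edges
$$\{i_0,i_1\},\ \{i_0,i_2\}\quad(1\le i\le p),\qquad\{i_2,j_1\}\quad(1\le i<j\le p).$$
We call $\{i_0,i_1,i_2\}$ the $i$th *block*. A stable set has two vertices in at most one block, so $\alpha(B_p)=p+1$.

This graph is a minor variant of the stretched cliques $\mathcal A_k$ of Au and Tunçel [1]. We also borrow the idea of their Lemma 13: subtract a multiple of the set of all vertices $i_0$ from a combination of maximum stable sets, and restore semidefiniteness using a smaller stable set. That lemma provides some positive perturbation without estimating it. What we add is a choice of coefficients under which the perturbation shrinks only polynomially over all the iterations.

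**Theorem 13.** *For $0\le k\le p-3$,*
$$\max\{\bar e^Tx:\ x\in N_+^k(B_p)\}\ \ge\ \alpha(B_p)+\frac1{324}\Big(1-\frac kp\Big)^6.$$

*Proof.* Write $[S]:=\binom1{\chi^S}$, and define the stable sets
$$D:=\{1_0,\dots,p_0\},\qquad E_i:=(D\setminus\{i_0\})\cup\{i_1,i_2\},$$
$$F_{ij}:=\begin{cases}(E_i\setminus\{j_0\})\cup\{j_2\}&\text{if }j>i,\\ (E_i\setminus\{j_0\})\cup\{j_1\}&\text{if }j<i.\end{cases}$$
Here $|D|=p$ and $|E_i|=|F_{ij}|=p+1$. For $i<j<l$ we have
$$[E_i]+[E_j]+[E_l]-[F_{ij}]-[F_{lj}]=[D]+e_{j_0}.$$
Averaging over all triples and multiplying by $p/3$ gives
$$\sum_i[E_i]-\sum_{i\ne j}c_{ij}[F_{ij}]=\frac p3[D]+\sum_j\pi_je_{j_0}.$$
A random triple contains a given index with probability $3/p$, and a given pair with probability $6/(p(p-1))$. Hence $0\le\pi_j\le1$ and $0\le c_{ij}\le2/(p-1)$. Since $\sum c_{ij}=2p/3$, we also have $\sum c_{ij}^2\le2$.

Let $R$ be a random subset of $D$ that omits $j_0$ with probability $\pi_j$. The mean of $[R]$ is $[D]-\sum_j\pi_je_{j_0}$, so
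$$\frac{p+3}3[D]=\sum_i[E_i]-\sum_{i\ne j}c_{ij}[F_{ij}]+\mathbb E\,[R].\tag{12}$$

Fix $s\ge3$. Put $\theta_s:=s^2/108$ and $q_s:=1$, and for $p>s$ put
$$\nu_p:=\frac{12\,\theta_{p-1}}{(p+3)^2},\qquad\theta_p:=\theta_{p-1}-\frac{p+3}3\nu_p=\frac{p-1}{p+3}\,\theta_{p-1},\qquad q_p:=q_{p-1}+\frac{2\nu_p}{p-1}.$$
Then $1\le q_p\le1+24\theta_s\sum_{r>s}r^{-3}\le2$, and
$$\theta_s\ \ge\ \theta_p=\theta_s\,\frac{s(s+1)(s+2)(s+3)}{p(p+1)(p+2)(p+3)}\ \ge\ \frac{s^6}{108\,p^4}.\tag{13}$$
We prove by induction on $p\ge s$ that
$$v_p:=p\sum_i[E_i]+q_p\sum_{i\ne j}[F_{ij}]-\theta_p[D]\ \in\ \operatorname{cone}\big(N_+^{p-s}(B_p)\big).$$

Let $p=s$. Each inequality defining $FRAC(B_s)$ involves at most two blocks, so at least $s-2$ of the sets $E_i$ have the same slack in it as $D$. As $s(s-2)\ge\theta_s$, the claim holds.

Now let $p>s$. By (12),
$$v_p=(p+\nu_p)\sum_i[E_i]+\sum_{i\ne j}(q_p-\nu_pc_{ij})[F_{ij}]+\nu_p\,\mathbb E\,[R]-\theta_{p-1}[D],\tag{14}$$
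and here $q_p-\nu_pc_{ij}\ge q_{p-1}\ge1$. Let $Y$ be obtained from the right side of (14) by replacing every $[S]$ with $[S][S]^T$. Then $Y$ is symmetric and $Ye_0=\operatorname{diag}(Y)=v_p$.

To see that $Y$ is positive semidefinite, take any vector $h$ and write $h^TYh=P-\theta_{p-1}(h^T[D])^2$, where $P\ge0$ comes from the first three terms of (14). By (12) and the Cauchy–Schwarz inequality,
$$\Big(\frac{p+3}3\Big)^2(h^T[D])^2\le\Big(1+\sum c_{ij}^2+\frac1{\nu_p}\Big)P\le\Big(3+\frac1{\nu_p}\Big)P.$$
Since $\theta_{p-1}\le s^2/108$, it follows that
$$\theta_{p-1}(h^T[D])^2\le\Big(\frac{27\,\theta_{p-1}}{(p+3)^2}+\frac34\Big)P\le P.$$

Next let $u$ be a vertex of the $l$th block. The vector $Ye_u$ is the sum of those terms of (14) whose sets contain $u$, and $Y(e_0-e_u)$ is the sum of the others. The one that does not receive the negative term lies in $\operatorname{cone}(STAB(B_p))$.

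The other vector receives every term whose set agrees with $D$ on the $l$th block. These include $D$, the $E_i$ with $i\ne l$, and the $F_{ij}$ with $i,j\ne l$. They are the corresponding sets of $B_p\ominus l_0\cong B_{p-1}$, with $l_0$ added. Their coefficients are $-\theta_{p-1}$, at least $p-1$, and at least $q_{p-1}$, respectively. So this vector is the extension of $v_{p-1}$ given by Lemma 2, plus a vector of $\operatorname{cone}(STAB(B_p))$. By the induction hypothesis it lies in $\operatorname{cone}(N_+^{p-1-s}(B_p))$. This completes the induction.

Finally take $s=p-k$. Coordinate $0$ of $v_p$ is a number $\mu$ with $0<\mu\le3p^2$, and the other coordinates sum to $(p+1)\mu+\theta_p$. Dividing by $\mu$ and using (13) proves the theorem. □

**Corollary 14.** *Fix $\gamma$ with $1/4<\gamma<1/3$, and let $k=\lfloor\gamma n\rfloor$. As $n\to\infty$,*
$$\max_{|V(G)|=n}d_k(G)=\Theta(1)\qquad\text{and}\qquad\max_{|V(G)|=n}\rho_k(G)=1+\Theta(1/n),$$
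*where the implied constants depend only on $\gamma$.*

*Proof.* The upper bounds are Theorems 9 and 11. For the lower bounds, apply Theorem 13 with $p=\lfloor n/3\rfloor$, and use Lemma 2 to add at most two isolated vertices of weight zero. □

We have not shown that the constants $1/4$ and $4/13$ are best possible. They cannot be replaced by arbitrarily small ones. Schoenebeck, Trevisan and Tulsiani [8] proved that an integrality ratio close to $7/6$ for vertex cover survives a linear number of iterations of $N_+$, and for their graphs $d_k(G)$ is then of order $n$. This leaves the following question.

**Problem 15.** *Determine the infimum of the numbers $\gamma$ for which $d_{\lfloor\gamma n\rfloor}(G)$ is bounded over all $n$ and all graphs $G$ on $n$ vertices.*
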